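# Minimax Grid Resolution for Copula-Graphic Survival Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Under informative censoring with an assumed Archimedean copula, a survival probability is determined by two cumulative incidence functions (CIFs). Recent work on causal fairness evaluates these CIFs on a time grid, and obtains bounds that collapse as the grid is refined. We determine how fine the grid must be. We consider survival at one prespecified time, a known smooth generator (independence included), bounded sub-densities, and a probability of remaining at risk that is bounded below. The $n$ individuals are seen only at grid points, which are chosen independently of the outcomes. With $m$ points shared by everyone, the minimax error is of order $n^{-1/2}+m^{-1}$, or $n^{-1/2}+m^{-3/2}$ if the grid may be randomized. It is $n^{-1/2}+n^{-2/5}m^{-1/5}$ for individually shifted regular grids, and $n^{-1/2}+(nm^2\log n)^{-2/5}$ for individual Poisson grids. No design with one inspection per individual attains $n^{-1/2}$, while an explicit design with two inspections does. For finitely many covariate values with positivity, the same rates hold for the direct, indirect, and spurious effects on survival.

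## 1 Introduction

Survival comparisons between demographic groups often concern an event that another event can pre-empt. The two event times are usually dependent, and a common response is to assume a copula for them and vary its parameter. Plečko [12] combines this approach with a causal decomposition of disparities. His procedure estimates the CIFs on a fixed grid, where both may increase within the same cell. His Theorem 3 gives sharp one-step bounds for this situation, and states, without a rate, that they collapse under refinement.

Two questions remain. How quickly can the uncertainty disappear, for any method? And can the same number of grid points be placed more usefully? The following example shows what a grid hides.

**Example 1 (Readmission and Death).** In one reporting period, a quarter of a cohort is readmitted, and another quarter dies without readmission. Suppose the latent times are independent. If all readmissions precede all deaths, the probability that the latent readmission time exceeds the period is $3/4$. If the deaths come first, it is $2/3$. Both cohorts produce the same report.

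The missing information is the order of events within a cell. Geometrically, it is a weighted area under the planar curve traced by the two CIFs. We study how well this area can be learned. Our contributions are as follows, under the assumptions of Sec. 1.2:

(i) We show that bounds from a fixed grid of $m$ points cannot collapse faster than $1/m$, and we find the order of the gain from randomizing the grid (Thm. 1).

(ii) We find the minimax rates, jointly in $n$ and $m$, for staggered and Poisson grids (Thm. 2).

(iii) We prove that two inspections per individual are necessary and sufficient for the rate $n^{-1/2}$ (Thm. 3).

(iv) We carry these results over to causal fairness effects with finite covariates, and give upper bounds for general covariates under a population-level copula (Thm. 4).

| Design | Minimax error | Rate $n^{-1/2}$ is attained |
|---|---|---|
| Best fixed shared grid | $n^{-1/2}+m^{-1}$ | iff $m\gtrsim n^{1/2}$ |
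| Best random shared grid | $n^{-1/2}+m^{-3/2}$ | iff $m\gtrsim n^{1/3}$ |
| Staggered grids | $n^{-1/2}+n^{-2/5}m^{-1/5}$ | iff $m\gtrsim n^{1/2}$ |
| Poisson grids | $n^{-1/2}+(nm^2\log n)^{-2/5}$ | iff $m\gtrsim n^{1/8}/\sqrt{\log n}$ |
| Best independent one-point grids | $n^{-2/5}$ | never |
| Best two-point grids | $n^{-1/2}$ | always |

### 1.1 Related Work

The copula-graphic estimator is due to Zheng and Klein [19], and its Archimedean closed form to Rivest and Wells [14]. Both use exact times. The bias caused by grouping is classical for life tables [4], and the closest treatment under a copula is [12].

For competing risks with one inspection, the CIFs have pointwise rate $n^{-1/3}$ under a continuous inspection law [6, 8], and $n^{-1/2}$ at suitable atoms of a discrete one [10]. In interval censoring with a single event type, differentiable functionals are treated in [5] and linear functionals in [13]. Birgé [3] shows that close inspections yield a logarithmic gain in pointwise estimation. Our target contains a bilinear term in two CIFs, which these results do not cover. To our knowledge, Thms. 2 and 3 have no earlier counterpart, even under independent censoring.

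Several of our tools are borrowed. The exponents in Thm. 1 are familiar from deterministic and randomized quadrature [1, 11], and its proof adapts those arguments. Random-sign mixtures and second-order estimators come from the theory of quadratic functionals [2, 7, 15]. In particular, $2/5$ is the Bickel–Ritov exponent formally evaluated for half a derivative of a Lipschitz function. Our Poisson estimator uses the inversion formula of exponential deconvolution [9].

### 1.2 Preliminaries

Let $T$ be the event time and $C$ the censoring time, with $M=\min\{T,C\}$ and $\delta=\mathbb 1(T\le C)$. Scale the time of interest to be $1$. For $k\in\{0,1\}$, put
$$N_k(t)=\mathbb 1(M\le t,\delta=k),\qquad F_k(t)=\mathbb E N_k(t),\qquad F_+=F_0+F_1 .$$
Fix $L\ge1$ and $\eta\in(0,1/4]$. The model $\mathcal F$ consists of the pairs $F=(F_0,F_1)$ on $[0,1]$ that vanish at $0$, have densities $0\le f_k\le L$, and satisfy $F_+(1)\le1-\eta$.

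Fix a known generator $\varphi\in C^3(0,1]$ with $\varphi(1)=0$, $\varphi(0+)=\infty$, $\varphi'<0$ and $\varphi''>0$. This covers independence, the Frank copulas, and the Clayton copulas with positive dependence. We assume that the survival functions $S,G$ of $T,C$ are absolutely continuous on $[0,1]$, and that
$$\varphi\big(P(T>t,C>c)\big)=\varphi(S(t))+\varphi(G(c)),\qquad t,c\in[0,1]. \tag{1}$$
Let $w(s)=-\varphi'(1-s)$, so that $w>0$ and $w'>0$. Differentiating (1) in $t$ on the diagonal gives $(\varphi\circ S)'=w(F_+)f_1$, as in [14]. Hence
$$\varphi(S(1))=\theta(F):=\int_0^1w(F_+)\,dF_1. \tag{2}$$
Conversely, this formula and its analogue for $G$ assign to each $F\in\mathcal F$ a law $H[F]$ satisfying (1). The map $\varphi^{-1}$ is bi-Lipschitz on $[0,\varphi(\eta)]$, which contains all values of $\theta$. Estimating $S(1)$ and estimating $\theta$ are therefore equivalent up to constants.

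A *design* is a possibly random family of finite grids $\mathcal T_1,\dots,\mathcal T_n\subset(0,1]$, independent of the $n$ i.i.d. individuals. For individual $i$, we observe $\mathcal T_i$ and the values of $N_0,N_1$ on $\mathcal T_i$. The *risk* of a design is
$$\inf_{\hat S}\sup_{F\in\mathcal F}\mathbb E|\hat S-S(1)|,$$
where estimators may be randomized. Throughout, $n\ge3$ and $m\ge1$ are integers. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\varphi,L,\eta$ unless stated otherwise, and $\|\cdot\|$ is the $L^2[0,1]$ norm. All proofs are in the appendices.

## 2 Copula-Graphic Survival – Shared Grids

We begin with the setting of [12], where all individuals have the same grid.

**Theorem 1 (Shared Grids).** *Among shared grids with at most $m$ points, the smallest risk is of order*

*(a) $n^{-1/2}+m^{-1}$ for deterministic grids;*

*(b) $n^{-1/2}+m^{-3/2}$ for random grids.*

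*The lower bounds $m^{-1}$ and $m^{-3/2}$ persist if the CIFs are known exactly on the grid.*

The proof of (a) perturbs the law $F^\circ_0(u)=F^\circ_1(u)=u/4$. At this law, any bounds that are valid over $\mathcal F$ and use only $m$ grid points have width $\gtrsim1/m$. No refinement of the recursion in [12] can remove this term.

### 2.1 Estimation under Individual Grids

Grids often differ between individuals. If outcomes are reported by calendar month, the admission date shifts each person's grid. If outcomes are recorded at irregular visits, a Poisson grid is a natural model.

**Theorem 2 (Staggered and Poisson Grids).**

*(a) Let $\mathcal T_i=\{(V_i+l)/m:0\le l<m\}\cup\{1\}$, with $V_i$ i.i.d. uniform on $(0,1)$. The risk is of order*
$$n^{-1/2}+n^{-2/5}m^{-1/5}.$$

*(b) Let $\mathcal T_i$ consist of the point $1$ and a Poisson process of rate $m$ on $(0,1)$, independently over $i$. The risk is of order*
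$$n^{-1/2}+(nm^2\log n)^{-2/5}.$$

Staggering restores consistency for fixed $m$. Even so, reaching $n^{-1/2}$ takes the same order of points as a fixed grid, because oscillations of period $1/m$ almost cancel between consecutive inspections. Poisson grids have no such period, and their occasional short gaps supply the logarithm.

### 2.2 Estimation under One or Two Inspections

Short gaps can also be created deliberately. In the *paired design*, each individual independently draws uniform variables $V,V'$ on $(0,1)$ and tosses a fair coin. The grid is
$$\{V,\,1\}\ \text{ on heads},\qquad \{V-(V')^4,\,V\}\cap(0,1]\ \text{ on tails}. \tag{3}$$
This design depends on neither $n$ nor $\varphi$, so one dataset serves every copula in a sensitivity analysis.

**Theorem 3 (Two Inspections Are Necessary and Sufficient).**

*(a) Among designs with one point per individual, drawn independently across individuals, the smallest risk is of order $n^{-2/5}$. This class includes deterministic designs.*

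*(b) Every design with one point per individual, whatever the joint law of the points, has risk $\gtrsim\sqrt{\log n/n}$.*

*(c) The paired design has risk of order $n^{-1/2}$.*

The upper bounds in Thms. 2 and 3 come from one estimator, built in two steps.

**Step 1: Linear functionals.** We turn each individual's record into unbiased estimates of the integrals $\int\psi\,dF_k$. A pair of inspections at distance $s$ measures a CIF increment with variance $O(s)$. We therefore use short gaps for the rapidly varying part of $\psi$.

**Step 2: The area.** We linearize $w$ around a pilot estimate of $F_+$. This leaves one linear and one bilinear term. We estimate the bilinear term by applying Step 1 to two independent subsamples.

## 3 Case Study – The Causal Fairness Decomposition

Consider the standard fairness model used in [12], with a binary attribute $X$, confounders $Z$, and mediators $W$. Assume that all conditional CIF pairs lie in $\mathcal F$, and that the design is also independent of the covariates. For a triple $(x_y,x_w,x_z)$, define
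$$\Phi_k(t)=F_k(t\mid x_y,Z,W),\qquad \nu_k(t)=\mathbb E[\Phi_k(t)\mid x_w,Z],\qquad F^*_k(t)=\mathbb E[\nu_k(t)\mid x_z].$$

Two modeling routes are proposed in [12]. *Route I* imposes (1) conditionally on the covariates. The counterfactual survival $s_{x_yx_wx_z}$ at time $1$ is then the same nested average of $\varphi^{-1}(\theta(\Phi))$. *Route II* imposes (1) on each counterfactual population, so that $s_{x_yx_wx_z}=\varphi^{-1}(\theta(F^*))$. In both routes, the total variation and the direct, indirect, and spurious effects are, respectively,
$$s_{111}-s_{000},\qquad s_{100}-s_{000},\qquad s_{100}-s_{110},\qquad s_{110}-s_{111}.$$

The mediation influence function [12, 16] has the weights
$$r_1=\frac{\mathbb 1(X=x_y)P(x_z\mid Z)P(x_w\mid Z,W)}{P(x_z)P(x_w\mid Z)P(x_y\mid Z,W)},\qquad r_2=\frac{\mathbb 1(X=x_w)P(x_z\mid Z)}{P(x_z)P(x_w\mid Z)},\qquad r_3=\frac{\mathbb 1(X=x_z)}{P(x_z)}.$$

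**Theorem 4 (Causal Effects).**

*(a) Let $Z$ and $W$ each take finitely many values, and at least two. Assume that every $(x,z,w)$ has probability at least a sufficiently small fixed $p_0>0$. Under either route, the risk bounds of Thms. 1–3 hold for each of the four effects, with constants also depending on $p_0$.*

*(b) Consider Route II with arbitrary covariates satisfying positivity. Let $\hat r_j,\hat\Phi,\hat\nu$ be fitted independently of the sample and its grids, where $\hat r_j$ is obtained by replacing the probabilities in $r_j$. Suppose the true and fitted weights are bounded, and $\hat\Phi_k,\hat\nu_k$ are $L$-Lipschitz in $t$ and vanish at $0$. Conditionally on the fits, each upper bound of Thms. 1–3 holds for $s_{x_yx_wx_z}$, with an additional term of order*
$$e_n=\big(\|\hat r_1-r_1\|_P+\|\hat r_2-r_2\|_P\big)e_\Phi+\|\hat r_2-r_2\|_P\,e_\nu+\|\hat r_3-r_3\|_P .$$
*Here $\|\cdot\|_P$ is the $L^2(P)$ norm, $e_\Phi=\sup_{k,t}\|\hat\Phi_k(t)-\Phi_k(t)\|_P$, and $e_\nu$ is defined likewise. Constants also depend on the bound for the weights.*

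The last term of $e_n$ is the error of a sample proportion, and the others are products of nuisance errors. The paired design thus remains compatible with debiased estimation.

**Limitations & Future Work.** Our results concern one prespecified time, and we do not address confidence bands or efficiency constants. Additional smoothness of the densities may improve the rates. The lower bounds apply to procedures that see outcomes only through the grids, so an analyst with exact times can avoid them by refining the grid. We do not cover outcome-adaptive designs, additional administrative censoring, or generators with $\varphi'(1)=0$, such as Gumbel's. Finally, Thm. 3(b) excludes the rate $n^{-1/2}$, but we do not prove a matching upper bound for it.

# Technical Appendices

## A Lower Bounds

We use the method of two priors [17]. Suppose one prior gives probability at least $9/10$ to $\{\theta\le z\}$, and another gives at least $9/10$ to $\{\theta\ge z+\zeta\}$. If the induced data laws are within $1/2$ in total variation, the risk is $\gtrsim\zeta$. Indeed, the test $\hat\theta>z+\zeta/2$ has error probabilities summing to at least $1/2$. The two probabilities of $|\hat\theta-\theta|\ge\zeta/2$ therefore sum to at least $3/10$.

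Fix $\epsilon\in(0,1/100]$, and compare $F^\circ$ with $(1+s)F^\circ$ for $s=\epsilon/\sqrt n$. Even with exact times on $[0,1]$, the $\chi^2$-divergence per individual is $s^2$, while the values of $\theta$ differ by order $s$. Hence **every design has risk $\gtrsim n^{-1/2}$**.

### A.1 Hidden Loops

Let $h=1/K$ for an integer $K\ge K_0$, where $K_0\ge6$ is a sufficiently large constant. Cell $j$ is the interval $((j-1)h,jh]$. Call it *central* if $jh\in[1/4,3/4]$. At least $K/3$ cells are central. Put
$$\alpha(x)=\sin2\pi x,\qquad\beta(x)=\cos4\pi x-\cos2\pi x,\qquad\chi(u)=u(1-u).$$
For $a,b\in\mathbb R^K$ and $u$ in cell $j$, define
$$\Delta_+(u)=\epsilon h\,a_j\chi(u)\alpha(u/h),\qquad\Delta_1(u)=\epsilon h\,b_j\chi(u)\beta(u/h),\qquad\Delta_0=\Delta_+-\Delta_1.$$
These functions vanish at the cell endpoints. If $a,b\in[-1,1]^K$, then $|\Delta_k'|\le10\epsilon$, so $F^\circ+\Delta\in\mathcal F$.

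**Lemma 1.** *For $a,b\in[-1,1]^K$,*
$$\theta(F^\circ+\Delta)-\theta(F^\circ)=\sum_j\theta_j(a_j,b_j),\qquad\theta_j(a_j,b_j)=\gamma_jh^2a_jb_j+O(h^3),$$
*where $\theta_j(0,0)=0$ and $\gamma_j=\pi\epsilon^2\chi(jh)^2w'(jh/2)\ge0$. For central cells, $\gamma_j\asymp1$.*

*Proof.* The contribution of cell $j$ to (2) depends only on $(a_j,b_j)$. Since $\Delta_+=O(h)$ and $\Delta_1'=O(1)$, Taylor's formula gives
$$\theta_j=\int w(u/2)\Delta_1'+\frac14\int w'(u/2)\Delta_++\int w'(u/2)\Delta_+\Delta_1'+O(h^3),$$
with all integrals over cell $j$. The first integral equals $-\frac12\int w'(u/2)\Delta_1$. The function $w'(u/2)\chi(u)$ is Lipschitz, and $\alpha,\beta$ have mean zero. So the first two integrals are $O(h^3)$.

In the third integral, $\Delta_1'=\epsilon b_j\chi(u)\beta'(u/h)+O(h)$. Freezing the Lipschitz factors at $jh$ and using $\int_0^1\alpha\beta'=\pi$ gives the claim. ∎

**Lower bounds in Thm. 1.** Take $K=K_0m$. For any grid with at most $m$ points, at least $K/6$ central cells contain no grid point. Call these cells *empty*.

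For (a), set $a_j=b_j=1$ on the empty cells and $0$ elsewhere. The CIFs agree with $F^\circ$ on the grid. By Lemma 1, $\theta$ increases by $\gtrsim Kh^2\asymp1/m$.

For (b), set all $b_j=1$, and draw the $a_j$ as independent uniform signs. Condition on the grid, the data, and the signs of all cells that are not empty. The remaining signs are still independent and uniform. Conditionally, $\theta$ is a constant plus a sum of at least $K/6$ such signs, with coefficients
$$\tfrac12\big(\theta_j(1,1)-\theta_j(-1,1)\big)\gtrsim h^2.$$
By symmetry and Khintchine's inequality, any estimator has conditional mean absolute error $\gtrsim\sqrt K h^2\asymp m^{-3/2}$. ∎

### A.2 Independent Grids

Consider a grid $t_1<\dots<t_r$, and set $t_0=0$. The $\chi^2$-divergence of one record under $F^\circ+\Delta$ from its law under $F^\circ$ is the quadratic form
$$q_{\mathcal T}(\Delta)=4\sum_{k=0}^1\sum_{l=1}^r\frac{(\Delta_k(t_l)-\Delta_k(t_{l-1}))^2}{t_l-t_{l-1}}+\frac{\Delta_+(t_r)^2}{1-t_r/2}.$$

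**Lemma 2.** *Let the grids be independent. Let $v\mapsto\Delta^v$ be linear on $\mathbb R^J$, with $F^\circ+\Delta^\sigma\in\mathcal F$ for all $\sigma\in\{\pm1\}^J$. Suppose that*
$$\sum_i\mathbb E\,q_{\mathcal T_i}(\Delta^v)\le\lambda|v|^2\ \text{ for all }v,\qquad J\lambda^2\le1.$$
*Then the mixture of the data laws over uniform $\sigma$ is within $1/2$ in total variation of the data law under $F^\circ$.*

*Proof.* Write $\mathbb E q_{\mathcal T_i}(\Delta^v)=v^\top Q_iv$ with $Q_i$ symmetric, and put $Q=\sum_iQ_i$. For individual $i$, the likelihood ratios at $\sigma$ and $\sigma'$ have inner product $1+\sigma^\top Q_i\sigma'\ge0$. For independent uniform $\sigma,\sigma'$, the divergence of the mixture therefore satisfies
$$1+\chi^2=\mathbb E\prod_i(1+\sigma^\top Q_i\sigma')\le\mathbb Ee^{\sigma^\top Q\sigma'}\le\mathbb Ee^{|Q\sigma|^2/2}\le e^{J\lambda^2/2}<2.$$
Total variation is at most $\frac12\sqrt{\chi^2}$. ∎

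In each of the next three constructions, $a=b$ and at least $K/6$ central cells are perturbed. By Lemma 1, every sign vector then increases $\theta$ by $\gtrsim h$. It suffices to check the hypothesis of Lemma 2.

**Lower bound in Thm. 3(a).** Take $K=\lceil K_0n^{2/5}\rceil$, and let $n_j$ count the inspections in cell $j$. At most $K/6$ cells have $\mathbb En_j>6nh$, so at least $K/6$ central cells have $\mathbb En_j\le6nh$. Put $a_j=b_j=v_j$ on these cells, and $0$ elsewhere.

For $t$ in cell $j$, we have $q_{\{t\}}(\Delta^v)\lesssim h^2v_j^2$, because $\chi(t)^2\le t$. Hence $\lambda\lesssim nh^3$, and $J\lambda^2\lesssim n^2h^5\le K_0^{-5}$. ∎

**Lower bound in Thm. 2(a).** We may assume $m\le\sqrt n$, since otherwise $n^{-1/2}$ dominates. Take $J=\lceil K_0n^{2/5}m^{-4/5}\rceil$ and $K=mJ\asymp n^{2/5}m^{1/5}$. Put $a_j=b_j=v_{j\bmod J}$.

Then $\Delta_k=\chi p_k$, where $p_k$ has period $1/m$. On the whole grid with offset $V$, including $0$ and $1$, we have $\Delta_k(t)=\chi(t)p_k(V/m)$. Since $|\chi'|\le1$,
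$$\mathbb Eq_{\mathcal T}(\Delta^v)\le4\sum_k\mathbb Ep_k(V/m)^2\lesssim h^2|v|^2/J.$$
Thus $J\lambda^2\lesssim n^2h^4/J=n^2mh^5\le K_0^{-5}$. ∎

**Lower bound in Thm. 2(b).** We may assume $(nm^2\log n)^{2/5}\le\sqrt n$. Take $J=K=\lceil K_0(nm^2\log n)^{2/5}\rceil$ and $a=b=v$.

Pairs $(u,u+s)$ of consecutive Poisson points have intensity $m^2e^{-ms}\le m^2$. Moreover,
$$\int_0^{1-s}(\Delta_k(u+s)-\Delta_k(u))^2du\le\min\{4\|\Delta_k\|^2,\,s^2\|\Delta_k'\|^2\}\lesssim h|v|^2\min\{h^2,s^2\}.$$
Dividing by $s$ and integrating, the interior gaps contribute $\lesssim m^2h^3|v|^2\log K$ to $\mathbb Eq_{\mathcal T}$.

The first and last Poisson points have sub-densities at most $m$, and $\chi(t)^2\le\min\{t,1-t\}$. So the two boundary gaps contribute $\lesssim mh^3|v|^2$. A grid with no Poisson point contributes zero.

Hence $\lambda\lesssim nm^2h^3\log K$. Since $K\le2K_0\sqrt n$, we obtain $J\lambda^2\lesssim K_0^{-5}\log^2K_0$. ∎

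### A.3 Jointly Randomized Single Inspections

**Proof of Thm. 3(b).** We may assume that $n$ is large. We first find a scale that the design serves poorly.

Let $K$ range over the $\ell\asymp\log n$ powers of two in $[n^{0.4},n^{0.45}]$. For individual $i$, let $y_i(K)$ be the number of inspections in the same cell, divided by $K^2$. The cells are nested, so doubling $K$ divides $y_i$ by at least $4$. It follows that
$$\sum_K\min\{y_i(K),1/y_i(K)\}\le8/3.$$
At each scale,
$$K^2\sum_j\min\{1,n_j^2h^4\}=\sum_i\min\{y_i,1/y_i\}.$$
Taking expectations and averaging over scales, we find a nonrandom $K$ with
$$\mathbb E\sum_j\min\{1,n_j^2h^4\}\le3nh^2/\ell. \tag{4}$$

At this scale we define two priors. Under both, the $b_j$ are uniform signs, $a_j=\sigma_jb_j$, and all the $b_j,\sigma_j$ are independent. The signs $\sigma_j$ have mean $p$ under one prior and $-p$ under the other. Given the design, data from different cells are independent.

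Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Let $P_j^\pm$ be the law of the data in cell $j$, given the design and $\sigma_j=\pm1$. Apply the product formula in the proof of Lemma 2 to the single sign $b_j$. It bounds the $\chi^2$-divergence of $P_j^\pm$ from the law under $F^\circ$ by $\cosh(O(n_jh^2))-1$. Consequently,
$$\mathrm{Hel}^2(P_j^+,P_j^-)\lesssim\min\{1,n_j^2h^4\}.$$
The two priors give the mixtures $\frac{1\pm p}2P_j^++\frac{1\mp p}2P_j^-$. Their squared Hellinger distance is at most
$$p^2\int\frac{(dP_j^+-dP_j^-)^2}{dP_j^++dP_j^-}\le2p^2\,\mathrm{Hel}^2(P_j^+,P_j^-).$$
By subadditivity over cells and (4), the full data laws have $\mathrm{Hel}^2\lesssim p^2h^2n/\ell$.

Choose $ph=\zeta:=c\sqrt{\ell/n}$, with $c$ a small constant. Then $p\le1$ for large $n$, and the total variation is at most $1/2$. By Lemma 1,
$$\theta-\theta(F^\circ)=h^2\sum_j\gamma_j\sigma_j+O(h^2).$$
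The leading term has mean $\pm ph^2\sum_j\gamma_j$, whose magnitude is of order $\zeta$. Its standard deviation is $O(h^{3/2})=O(n^{-0.6})=o(\zeta)$. The two priors are therefore separated by order $\zeta$ with probability tending to one. ∎

## B Upper Bounds for Shared Grids

Extend $w$ from $[0,1-\eta]$ to a $C^2$ function on $\mathbb R$ with $w,w',w''$ bounded. Then (2) defines $\theta(F)$ for every Lipschitz pair vanishing at $0$. This appendix and Lemma 3 below do not use monotonicity of $F$, which matters in Appendix D.

Let $\hat F_k$ be the sample mean of $N_k$. We use only the following facts:

**(E)** $\hat F$ is unbiased and has total variation $O(1)$. We have $\mathbb E\|\hat F-F\|_\infty\lesssim n^{-1/2}$. An increment of $\hat F_k$ over an interval of length $s$ has variance $\lesssim s/n$.

For $t_j=j/J$, put
$$\Theta_1(F)=\sum_{j=1}^Jw(F_+(t_{j-1}))\big(F_1(t_j)-F_1(t_{j-1})\big).$$
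Then $|\Theta_1(F)-\theta(F)|\lesssim1/J$. Also, $|\Theta_1(\hat F)-\Theta_1(F)|\lesssim\|\hat F-F\|_\infty$. To see this, first replace $\hat F_+$ by $F_+$ using the bounded variation of $\hat F_1$, and then sum by parts. Taking $J=m$ proves Thm. 1(a).

For Thm. 1(b), we may assume $m\ge3$. Take $J=\min\{\lfloor m/3\rfloor,\lfloor\sqrt n\rfloor\}$. Independently for each $j$, draw $u_j$ uniformly from $\{t_{j-1}+l/J^2:0\le l<J\}$. Use the grid of all nonzero points $t_j$, $u_j$ and $u_j+J^{-2}$. Define
$$p_j=F_+(u_j)-F_+(t_{j-1}),\qquad q_j=F_1(u_j+J^{-2})-F_1(u_j),$$
$$\Theta_2(F)=J\sum_jw'(F_+(t_{j-1}))\,p_jq_j.$$
Taylor's formula gives
$$\theta(F)-\Theta_1(F)=\sum_jw'(F_+(t_{j-1}))\int_{t_{j-1}}^{t_j}\big(F_+-F_+(t_{j-1})\big)dF_1+O(J^{-2}).$$
The mean of $\Theta_2(F)$ is a Riemann–Stieltjes approximation of this sum with mesh $J^{-2}$, so its error is $O(J^{-2})$. Further, $\Theta_2(F)$ consists of $J$ independent terms of size $O(J^{-2})$. Hence
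$$\mathbb E|\Theta_1(F)+\Theta_2(F)-\theta(F)|\lesssim J^{-3/2}.$$

It remains to replace $F$ by $\hat F$. Given the grid, (E) and $J\le\sqrt n$ imply $\mathbb E\hat q_j^2\lesssim J^{-4}$. By Cauchy–Schwarz,
$$\mathbb E|\hat p_j\hat q_j-p_jq_j|\lesssim(nJ)^{-1/2}J^{-2}+J^{-1}(nJ^2)^{-1/2}\lesssim n^{-1/2}J^{-2}.$$
Since $w'$ is bounded and Lipschitz, $\mathbb E|\Theta_2(\hat F)-\Theta_2(F)|\lesssim n^{-1/2}$. Thus $\Theta_1(\hat F)+\Theta_2(\hat F)$ attains the claimed rate. ∎

## C Upper Bounds for Individual Grids

### C.1 A Second-Order Estimator

A *read-out* is a pair of random linear functionals on $C^1[0,1]$, computed from one record, that satisfy $\mathbb EU_k(\psi)=\int\psi\,dF_k$ and have the form
$$U_k(\psi)=Y_k\psi(1)-\int\psi'\,d\xi_k .$$
Here $Y_k$ is real and $\xi_k$ is a finite signed measure. Put $U_+=U_0+U_1$. For read-outs $U,U'$ of two independent individuals, $(U_k\otimes U_1')\Gamma$ applies $U_k$ to the first argument of $\Gamma(u,v)$ and $U_1'$ to the second.

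Fix a smooth nondecreasing function $\kappa$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a function $w_1$ with $C^1$ norm $O(1)$, let
$$\Gamma_h(u,v)=w_1(v)\,\kappa\big((v-u)/h\big).$$
Given a number $I\ge1$, set $d=n^{-1/3}$ and $h=(nI)^{-2/5}$, so that $h\le d$. Consider the conditions
$$\mathbb EU_k(\psi)^2\lesssim\psi(1)^2+\|\psi'\|^2, \tag{R1}$$
$$\mathbb E\big[(U_k\otimes U_1')\Gamma_h\big]^2\lesssim n+I^{-2}h^{-3}. \tag{R2}$$

**Lemma 3.** *If i.i.d. read-outs satisfy (R1) and (R2), then $\theta$ can be estimated with mean absolute error $\lesssim n^{-1/2}+(nI)^{-2/5}$.*

*Proof.* Split the sample into three folds of size $\lfloor n/3\rfloor$.

*Pilot.* On the first fold, estimate $F_+(t)$ by averaging $U_+$ applied to $u\mapsto\kappa((t-u)/d)$. The bias is $O(d)$, and the variance is $O(1/(nd))$ by (R1). Project this estimate in $L^2$, to within $1/n$, onto the $C^1$ functions that vanish at $0$ and have derivative bounded by $2L$. The closure of this set contains $F_+$. The result $\tilde F$ therefore satisfies $\mathbb E\|\tilde F-F_+\|^2\lesssim n^{-2/3}$.

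*Estimator.* Put $w_1=w'(\tilde F)$ and $w_0=w(\tilde F)-w_1\tilde F$. Both have $C^1$ norm $O(1)$, and
$$\theta=\int w_0\,dF_1+\int w_1F_+\,dF_1+O(\|\tilde F-F_+\|^2). \tag{5}$$
Let $\bar U$ and $\bar U'$ be the average read-outs on the second and third folds, and define
$$\hat\theta=\bar U_1'(w_0)+(\bar U_+\otimes\bar U_1')\Gamma_h.$$

*Error.* Condition on the pilot. The first term of $\hat\theta$ is unbiased for $\int w_0\,dF_1$ and has variance $O(1/n)$. The second has mean
$$\iint\Gamma_h\,dF_+\,dF_1=\int w_1F_+\,dF_1+O(h).$$
Its two linear Hoeffding projections are read-outs of the functions $\int\Gamma_h(\cdot,v)\,dF_1(v)$ and $\int\Gamma_h(u,\cdot)\,dF_+(u)$. These have $C^1$ norm $O(1)$, because the densities are bounded and $\int h^{-1}\kappa'(s/h)\,ds=1$. By (R1) and (R2), the variance is
$$\lesssim n^{-1}+n^{-2}(n+I^{-2}h^{-3})\lesssim n^{-1}+h^2 .$$
Together with (5), this proves the lemma. ∎

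A quadratic bound such as (R1) can be applied in each variable in turn. Condition on $U'$, and apply the bound to $\psi(u)=U_1'(\Gamma(u,\cdot))$, whose derivative is $U_1'(\partial_u\Gamma(u,\cdot))$. Then apply it to $U'$ inside the integral over $u$.

We have $\Gamma_s(1,\cdot)=0$. The derivatives $\partial_u\Gamma_s$ and $\partial_u\partial_v\Gamma_s$ are $O(s^{-1})$ and $O(s^{-2})$, and vanish outside the band $0\le v-u\le s$. So (R1) alone gives
$$\mathbb E\big[(U_k\otimes U_1')\Gamma_s\big]^2\lesssim s^{-3},\qquad0<s\le1. \tag{6}$$

**Lemma 4.** *Condition (R2) follows from (R1) together with*
$$\mathbb EU_k(\psi)^2\lesssim d^{-2}\|\psi\|^2+d^{-1}\psi(1)^2+I^{-1}\|\psi'\|^2. \tag{R3}$$

*Proof.* Write $\Gamma_h=\Gamma_d+\Omega$. By (6), $\Gamma_d$ contributes $O(d^{-3})=O(n)$. Let $\mathbb 1_s$ be the indicator of the band $0\le v-u\le s$. Then
$$|\Omega|\lesssim\mathbb 1_d,\qquad|\partial_u\Omega|+|\partial_v\Omega|\lesssim h^{-1}\mathbb 1_h+d^{-1}\mathbb 1_d,\qquad|\partial_u\partial_v\Omega|\lesssim h^{-2}\mathbb 1_h+d^{-2}\mathbb 1_d.$$
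The first two terms of (R3) equal $d^{-2}\int\psi^2d\mu$, where $\mu$ is Lebesgue measure plus a mass $d$ at $1$. The band of width $d$ has $\mu\otimes\mu$ measure at most $4d$. Applying (R3) in each variable gives
$$\mathbb E[(U_k\otimes U_1')\Omega]^2\lesssim d^{-3}+d^{-2}I^{-1}h^{-1}+I^{-2}h^{-3}.$$
The middle term is the geometric mean of $I^{-2}h^{-3}$ and $d^{-4}h$, and $d^{-4}h\le d^{-3}=n$. ∎

### C.2 Read-Outs for the Four Designs

Extend $\psi$ by the constant $\psi(1)$ to the right of $1$, and put $g=-\psi'$. Set $N_k=F_k=0$ at nonpositive times. Then
$$\int\psi\,dF_k=\psi(1)F_k(1)+\int_0^1gF_k .$$

**Upper bound in Thm. 3(a).** Toss a fair coin, and inspect either at $1$ or at a uniform time $V$. Take $U_k(\psi)=2\psi(1)N_k(1)$ in the first case and $U_k(\psi)=2g(V)N_k(V)$ in the second. This read-out satisfies (R1). By (6), it satisfies (R2) with $I=1$. ∎

**Upper bound in Thm. 2(a).** With $t_l=(V+l)/m$, take
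$$U_k(\psi)=\psi(1)N_k(1)+\frac1m\sum_{l=0}^{m-1}g(t_l)N_k(t_l).$$
This is unbiased, and (R1) follows from Cauchy–Schwarz. Let $I=\min\{m,\sqrt n\}^{1/2}$, so that $h\ge n^{-1/2}$.

The terms of $(U_k\otimes U_1')\Gamma_h$ that involve evaluation at $1$ have second moment $O(1/h)$. The remaining term is $O(h^{-2}\Pi)$, where
$$\Pi=m^{-2}\,\#\{(l,l'):|t_l-t'_{l'}|\le h\}.$$
Always $\Pi\le2h+1/m$, and $\mathbb E\Pi\le2h$. Thus $h^{-4}\mathbb E\Pi^2\lesssim h^{-2}+m^{-1}h^{-3}$, which gives (R2). Lemma 3 gives the rate. ∎

For the last two designs, let $\rho$ be a probability density on $(0,1]$, and write $g^\rho(u)=\int\rho(s)g(u+s)\,ds$. Define $\psi^\rho$ in the same way. Then $\|g^\rho\|\le\|g\|$, and Fubini's theorem gives
$$\int\psi\,dF_k=\psi(1)F_k(1)+\int_0^1g^\rho F_k+\int_0^1\!\!\int g(u)\rho(s)\big(F_k(u)-F_k(u-s)\big)\,ds\,du. \tag{7}$$

**Upper bound in Thm. 3(c).** The gap $D=(V')^4$ has density $p(s)=s^{-3/4}/4$. Let $\rho$ be uniform on $(0,d)$, and take
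$$U_k(\psi)=\begin{cases}2\big[\psi(1)N_k(1)+g^\rho(V)N_k(V)\big]&\text{on heads},\\[2pt]2g(V)\big[N_k(V)-N_k(V-D)\big]\rho(D)/p(D)&\text{on tails}.\end{cases}$$
This is unbiased by (7). On tails, the second moment is
$$\lesssim\|g\|^2\int_0^ds\,\frac{\rho(s)^2}{p(s)}\,ds\lesssim d^{3/4}\|g\|^2=n^{-1/4}\|g\|^2.$$
On heads, it is $\lesssim\psi(1)^2+\|g^\rho\|^2$. This proves (R1).

Moreover, $g^\rho(u)=(\psi(u)-\psi(u+d))/d$, so $\|g^\rho\|^2\lesssim d^{-2}\|\psi\|^2+d^{-1}\psi(1)^2$. Hence (R3) holds with $I=n^{1/4}$. Lemmas 3 and 4 give the rate $(nI)^{-2/5}=n^{-1/2}$. ∎

**Upper bound in Thm. 2(b).** Let $\Lambda=\log(1/d)=\frac13\log n$, and let $\rho(s)=1/(\Lambda s)$ on $[d/m,1/m]$. Extend the Poisson process to the negative half-line by simulation. The status at these added points is known.

If $M\le1$, let $(A,B]$ be the gap of the extended grid that contains $M$. Given $M$, the variable $M-A$ is exponential with rate $m$. Independently, $B$ is the minimum of $1$ and $M$ plus another such exponential. Take
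$$U_k(\psi)=N_k(1)\left[\psi^\rho(B)+\mathbb 1(B<1)\left\{\frac{g^\rho(B)}m+\frac{g(B)\rho(B-A)e^{m(B-A)}}{m^2}\right\}\right].$$

*Unbiasedness.* We have $\psi^\rho(B)=\psi(1)+\int_B^1g^\rho$. For $M<u<1$, the conditional distribution function of $B$ at $u$, plus $1/m$ times its conditional density, equals $1$. The first two terms in the bracket therefore have conditional mean $\psi(1)+\int_M^1g^\rho$. They account for the first two terms of (7).

On the event $\{N_k(1)=1,\,B<1\}$, the pair $(B,B-A)$ has sub-density
$$m^2e^{-ms}\big(F_k(u)-F_k(u-s)\big)$$
at $(u,s)$. So the last term of $U_k$ accounts for the last term of (7).

*Second moments.* On the same event, $B$ has sub-density at most $L$. Also, $ms\le1$ on the support of $\rho$, and $\int s\rho(s)^2ds=1/\Lambda$. Therefore
$$\mathbb EU_k(\psi)^2\lesssim\psi(1)^2+\|\psi\|^2+\frac{\|g^\rho\|^2}{m^2}+\frac{\|g\|^2}{m^2\Lambda}. \tag{8}$$
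Since $\|\psi\|\le|\psi(1)|+\|g\|$, this proves (R1).

For (R3), integrate by parts to obtain $g^\rho(u)=\int\psi(u+s)\,\rho'(ds)$. Here the signed measure $\rho'$ includes the two jumps of $\rho$. Direct calculation gives
$$\int|\rho'|(ds)\lesssim m/d,\qquad\int\sqrt s\,|\rho'|(ds)\lesssim\sqrt{m/d}.$$
We also have $\|\psi(\cdot+s)\|\le\|\psi\|+\sqrt s\,|\psi(1)|$. Minkowski's inequality now yields
$$m^{-2}\|g^\rho\|^2\lesssim d^{-2}\|\psi\|^2+d^{-1}\psi(1)^2 .$$
By (8), condition (R3) holds with $I=m^2\log n$. Lemmas 3 and 4 complete the proof. ∎

## D Proof of Theorem 4

**Part (b).** Condition on the fits, and form the pseudo-outcome
$$\tilde N_k=\hat r_1(N_k-\hat\Phi_k)+\hat r_2(\hat\Phi_k-\hat\nu_k)+\hat r_3\hat\nu_k=\hat r_1N_k+A_k.$$
Here $A_k(t)$ is determined by the covariates, is uniformly Lipschitz, and vanishes at $0$. So $F^\dagger=\mathbb E\tilde N$ is a Lipschitz pair vanishing at $0$. We enlarge $L$ to cover its Lipschitz constant.

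The true weights satisfy $\mathbb E[r_1f(Z,W)]=\mathbb E[r_2f(Z,W)]$ and $\mathbb E[r_2f(Z)]=\mathbb E[r_3f(Z)]$ for bounded $f$, as well as $\mathbb E[r_2\Phi]=F^*$. In addition, $\mathbb E[(\hat r_2-r_2)(\Phi-\nu)]=0$. These identities give
$$F^\dagger-F^*=\mathbb E\big[(\hat r_1-r_1)(\Phi-\hat\Phi)+(\hat r_2-r_2)(\hat\Phi-\Phi+\nu-\hat\nu)+(\hat r_3-r_3)\hat\nu\big].$$
Hence $\|F^\dagger-F^*\|_\infty\lesssim e_n$. Integration by parts in (2) then gives $|\theta(F^\dagger)-\theta(F^*)|\lesssim e_n$. It remains to estimate $\theta(F^\dagger)$.

For shared grids, we check (E) for the sample mean of $\tilde N$. Only the uniform bound needs comment. The functions $\hat r_1N_k(t)$ form a bounded VC-subgraph class, and such a class has expected uniform deviation $O(n^{-1/2})$ [18, Thm. 2.14.1]. The uniform deviation of the mean of $A_k$ is at most the $L^1$ deviation of the mean of its bounded derivative. This also has expectation $O(n^{-1/2})$. Appendix B now applies.

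For individual grids, use the read-out
$$\tilde U_k(\psi)=\hat r_1U_k(\psi)+\int\psi\,dA_k,$$
whose mean is $\int\psi\,dF_k^\dagger$. The bounds of Appendix C.2 hold conditionally on the covariates, since they do not require two individuals to have the same law. This gives (R1), and gives (R2) for the term $U_k\otimes U_1'$. In every other term, integrating $\Gamma_h$ against a Lipschitz integrator leaves a function with $C^1$ norm $O(1)$. These terms have bounded second moments by (R1). Lemma 3 now applies.

**Part (a), upper bounds.** Under Route II, apply (b) with $\hat\Phi=\hat\nu=0$. Estimate the weights from covariate frequencies on half the sample, truncated at a constant depending on $p_0$. Then $\mathbb Ee_n\lesssim n^{-1/2}$.

Under Route I, every stratum contains at least $np_0/2$ individuals, except with exponentially small probability. Apply the one-sample estimators within the strata. Average them using the empirical covariate probabilities, whose error is $O(n^{-1/2})$.

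**Part (a), lower bounds.** Let $F=F^\circ+\Delta$ be any alternative used in Appendix A. Those proofs remain valid if individual $i$ instead has CIFs $F^\circ+c_i\Delta$, where $c_i\in[-2,2]$ is a fixed function of observed covariates with a fixed law. Indeed, these CIFs stay in $\mathcal F$, empty cells stay invisible, and each individual $\chi^2$ form grows by a factor of at most $4$.

It therefore suffices to construct models of this kind in which the effect is a fixed nonzero multiple of
$$\varphi^{-1}(\theta(F))-\varphi^{-1}(\theta(F^\circ)).$$

*Total variation and direct effect.* Take $X,Z,W$ independent. Give $(T,C)$ the law $H[F]$ when $X=1$ and $H[F^\circ]$ when $X=0$. Both routes hold, and the multiple is $1$.

*Indirect effect.* Take $Z$ independent of $(X,W)$. Let $\Xi$ be a binary function of $W$ with $P(\Xi=1\mid X=1)=2/3$ and $P(\Xi=1\mid X=0)=1/3$. Let the law of $(T,C)$ depend only on $\Xi$.

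Under Route I, use $H[F]$ when $\Xi=1$ and $H[F^\circ]$ when $\Xi=0$. The multiple is $-1/3$.

Under Route II, use
$$2H[F]-H[F^\circ]\ \text{ when }\Xi=1,\qquad2H[F^\circ]-H[F]\ \text{ when }\Xi=0.$$
Every counterfactual population then has law $H[F]$ or $H[F^\circ]$, so (1) holds. The multiple is $-1$, and $c_i\in\{2,-1\}$.

We must check that these two signed laws are nonnegative. Merge all times beyond $1$ into one point, and write $z(t,c)=\varphi(S(t))+\varphi(G(c))$. The law $H[F]$ then has three kinds of components:

- On $[0,1]^2$, it has density $(\varphi^{-1})''(z(t,c))\,w(F_+(t))f_1(t)\,w(F_+(c))f_0(c)$.
- On the edge $C>1$, it has density $|(\varphi^{-1})'(z(t,1))|\,w(F_+(t))f_1(t)$, and symmetrically on the edge $T>1$.
- At the corner, it has mass $1-F_+(1)$.

At $F^\circ$, all of these are bounded away from zero. They depend continuously on $(f_0,f_1)$ in the uniform norm, and $|f_k-1/4|\le10\epsilon$. For $\epsilon$ small enough, depending only on $\varphi$, we therefore have $dH[F]/dH[F^\circ]\in[1/2,2]$. This gives nonnegativity.

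*Spurious effect.* Use the same construction, with $\Xi$ a function of $Z$ and with $W$ independent of $(X,Z)$. ∎
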